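# FedLADDER: An Accelerated Method for Federated Learning with Stateless Clients and Almost No Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPAGE (Zhao et al., 2021) keeps no state on its clients, but it must repeatedly synchronize with all $N$ of them. Known methods with the optimal rate for smooth convex finite sums either synchronize polynomially often or store information about every client. We show that convex clients need neither. Our method, FedLADDER, uses no client identifiers and stores $O(\log\log\kappa)$ vectors, where $\kappa$ is the condition number. Its rate replaces $N$ by a sensitivity parameter $\rho\le\min\{N,\kappa\}$. Up to factors $\kappa^{o(1)}$ in the number of rounds:

1. FedLADDER needs $\sqrt\kappa+\sqrt{\rho\kappa}/S$ rounds of $S$ sampled clients. In the convex setting it synchronizes $O(\log N)$ times at any accuracy, and $O(1)$ times once $\kappa\ge N^{1.01}$.
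2. With no synchronization at all, it pays only the usual statistical term in addition. This extends the accelerated streaming rate known for least squares to arbitrary smooth convex losses.

We also show that if only the average loss is convex, as in FedPAGE, a small-memory method needs polynomially many synchronizations or nearly $N^2$ client contacts. The main tool for the upper bounds is a dimension-free concentration inequality for gradient differences of convex functions.

## 1 Introduction

In cross-device federated learning, a server trains a model with a very large population of devices. It reaches a small random cohort in each round, and a device should not be expected to remember anything between visits (Kairouz et al., 2021). Cohort sampling adds noise, and fast convergence requires removing it.

There are two standard ways to do so. The first stores a control vector for each client, as in SCAFFOLD (Karimireddy et al., 2020). The second occasionally collects a gradient from every client, as in SVRG (Johnson and Zhang, 2013) and FedPAGE (Zhao et al., 2021). We call such a round a *synchronization*. Both mechanisms conflict with the cross-device setting.

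Acceleration makes the conflict worse. SVRG can synchronize only logarithmically often, but it then contacts about $\kappa$ clients. Katyusha (Allen-Zhu, 2017) reduces this to the optimal $N+\sqrt{N\kappa}$, but it synchronizes $\sqrt{\kappa/N}$ times. This paper asks whether that trade-off is necessary.

**Table 1.** Convex setting, with $\kappa\asymp L\|x^0-x^*\|^2/\epsilon$. Constants, and logarithms in the second column, are omitted. Here $\Xi=\kappa^{o(1)}$ and $\rho\le\min\{N,\kappa\}$. All rows except FedPAGE assume convex clients.

| Algorithm | Rounds | Synchronizations | Stored vectors |
|---|---|---|---|
| SCAFFOLD | $N\kappa/S$ | $O(1)$ | $N$ |
| FedPAGE, $S\le\sqrt N$ | $N^{3/4}\kappa/S$ | $1+\kappa/N^{1/4}$ | $O(1)$ |
| SVRG, $S=1$ | $\kappa$ | $\log\kappa$ | $O(1)$ |
| Katyusha | $\sqrt\kappa+(N+\sqrt{N\kappa})/S$ | $\log\kappa+\sqrt{\kappa/N}$ | $O(1)$ |
| Point-SAGA, $S=1$ | $N+\sqrt{N\kappa}$ | $O(1)$ | $N$ |
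| **FedLADDER** | $\Xi(\sqrt\kappa+\sqrt{\rho\kappa}/S)$ | $\log(16\kappa)/\log(16\kappa/\rho)$ | $\log\log\kappa$ |

### 1.1 Our contributions

1. We obtain the accelerated rate, up to $\kappa^{o(1)}$, with no per-client state and at most logarithmically many synchronizations (Theorems 4.1 and 5.1). The server sees only averages of gradient differences.
2. The rate depends on $\rho$ rather than $N$. It therefore gives acceleration even when $N\gg\kappa$, where finite-sum acceleration gives nothing. A variant never synchronizes and applies to infinite populations (Theorem 4.2).
3. We prove that about $\rho$ samples estimate a gradient difference in the geometry of the objective's own sublevel sets (Lemma B.1). No regularity of the Hessians is assumed.
4. We show that convexity of the average alone does not suffice (Theorem 6.1).

### 1.2 Related works

Accelerated finite-sum methods use repeated full gradients (Lin et al., 2015; Allen-Zhu, 2017, 2018) or per-component tables (Defazio, 2016; Lan and Zhou, 2018). Federated methods that avoid synchronization likewise keep client state (Tyurin and Richtárik, 2022; Grudzień et al., 2023). With identifiers and $N$ bits of memory, one can emulate a synchronization by waiting for every client, at a cost of $N\log N$ contacts. Arjevani et al. (2020) avoid identifiers with $\tilde O(N^2+N\sqrt\kappa)$ samples.

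For least squares, Jain et al. (2018) accelerate streaming SGD to $\sqrt{\tilde\kappa\kappa}$, where $\tilde\kappa$ is a statistical condition number. Our $\rho$ is an almost-sure analogue of $\tilde\kappa$, and their bound is sharper on quadratics. Chen et al. (2026) treat generalized linear prediction. For general losses, Vaswani et al. (2019) accelerate under strong growth, which we do not assume. Interpolation alone does not permit a better sample complexity (Woodworth and Srebro, 2021). Dragomir et al. (2021) study variance reduction under relative smoothness with an additional regularity condition.

Several of our ingredients are borrowed. The difference estimator is that of SARAH and PAGE (Nguyen et al., 2017; Li et al., 2021), and nested reference points appear in Zhou et al. (2018). Each level of our method is an accelerated proximal loop, as in Catalyst (Lin et al., 2015). The nesting resembles recursive preconditioning (Spielman and Teng, 2014). Our lower bound uses a variant of the random-query bounds of Raz and Zhan (2020) and Dinur (2023), and hides a signal in nearly balanced signs, as Peng et al. (2026) do.

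## 2 Setup and Notation

We consider
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$
with minimizer $x^*$ and minimum $f^*$. A *sampled round* contacts $S$ uniformly random clients, with or without replacement, independently of other rounds. A *synchronization* contacts all clients. We write $R$ and $F$ for the numbers of these two kinds of rounds. The Bregman divergence of $h$ is
$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$

**Assumption 1.** Every $f_i$ is $L$-smooth, and $f$ is convex.

**Assumption 2 (Sensitivity).** For known $\rho\ge1$ and $\rho_-\in[0,\rho]$, and all $i,x,y$,
$$-\rho_-D_f(x,y)\le D_{f_i}(x,y)\le\rho D_f(x,y).$$

For convex clients this is no restriction. It holds with $\rho_-=0$ and $\rho=N$, because $0\le D_{f_i}\le\sum_jD_{f_j}$. The best $\rho$ can be much smaller. For least squares with features $a_i$ and second moment $\Sigma$, it is $\max_i a_i^\top\Sigma^{-1}a_i$, which does not depend on the conditioning of $\Sigma$.

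If $f$ is $\mu$-strongly convex, put $\kappa=L/\mu$. Assumption 2 then always holds with $\rho=\rho_-=\kappa$, so we truncate both parameters at $\kappa$. Define
$$R_\star=\sqrt\kappa+\frac{(1+\rho_-)\sqrt{\rho\kappa}}{S},\qquad \Xi=(\log16\kappa)^{O(\log\log16\kappa)}=\kappa^{o(1)}.$$
All hidden constants are absolute.

## 3 The FedLADDER Algorithm

Suppose that $f$ is $\mu$-strongly convex. For $\lambda\ge\mu$, a *$\lambda$-tilt* is a function
$$\Phi(x)=f(x)+\tfrac{\lambda-\mu}2\|x\|^2+\text{an affine function}.$$
It is $\lambda$-strongly convex and $(L+\lambda)$-smooth. A pair $(y,r)$ *represents* the tilt with $\nabla\Phi(y)=r$, which is unique up to a constant. The server thus stores a subproblem in two vectors.

Sampled rounds are used only by $\mathrm{Diff}(y,y',b)$. This routine runs $\lceil b/S\rceil$ rounds and returns the average of $\nabla f_i(y')-\nabla f_i(y)$ over the contacted clients. For a large constant $C_0$, set
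$$\rho_\lambda=\min\Big\{\rho,\frac L\lambda\Big\},\qquad b(\lambda,\delta)=\Big\lceil C_0(1+\rho_-)\rho_\lambda\delta^{-2}\log\frac{2\kappa}\delta\Big\rceil,$$
$$\Gamma_\lambda=\max\Big\{\frac L{\rho\lambda},\frac{\rho\lambda}L\Big\},\qquad a(\lambda)=C_0\log(16\kappa)\,\Gamma_\lambda^{1/27}.$$

**Algorithm 1: FedLADDER.** For $j=0,\dots,F-1$, synchronize to obtain $\nabla f(x^j)$ and set
$$x^{j+1}=\mathrm{Refine}_\mu\big(x^j,\nabla f(x^j),\tfrac1{40}(\rho/\kappa)^{1/4}\big).$$

**$\mathrm{Refine}_\lambda(y,r,\delta)$**

1. Set $w\leftarrow\mathrm{Solve}_\lambda(y,r)$.
2. Repeat $\lceil\log_2(1/\delta)\rceil$ times:
   - $r'\leftarrow r+(\lambda-\mu)(w-y)+\mathrm{Diff}(y,w,b(\lambda,\delta))$;
   - $w\leftarrow\mathrm{Solve}_\lambda(w,r')$.
3. Return $w$.

**$\mathrm{Solve}_\lambda(y,r)$**

1. If $\lambda\ge16L$, return $y-r/\lambda$.
2. Set $a=a(\lambda)$, $\nu=\min\{a\lambda,16L\}$, $\tau=\sqrt{\lambda/(\lambda+\nu)}$ and $x_0=z_0=y$.
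3. For $t=0,\dots,T:=\lceil8\tau^{-1}\log a\rceil$:
   - $v_t=(x_t+\tau z_t)/(1+\tau)$;
   - $x_{t+1}=\mathrm{Refine}_{\lambda+\nu}\big(y,\ r+\nu(y-v_t),\ a^{-6}\big)$;
   - $z_{t+1}=x_t+(x_{t+1}-x_t)/\tau$.
4. Return $x_{T+1}$.

The intuition is as follows. A Euclidean variance bound requires about $L/\lambda$ samples in Diff, which cancels the gain from acceleration. However, the error of Diff only adds a linear term to the subproblem. What matters is the size of this term on the sublevel sets.

We show that about $\rho$ samples make the term small, provided both endpoints have a small Frank–Wolfe-type gap. A small function value is not enough for this argument, so the recursion is built to contract the gap itself. Each level measures its differences from its own reference point, so the coarse errors of deeper levels do not accumulate.

## 4 FedLADDER in Strongly Convex Setting

In this section Assumptions 1 and 2 hold, $f$ is $\mu$-strongly convex, $f(x^0)-f^*\le\Delta$, and $0<\epsilon\le\Delta$.

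### 4.1 FedLADDER with few synchronizations

**Theorem 4.1.** With
$$F=\left\lceil\frac{4\log(4\kappa\Delta/\epsilon)}{\log(16\kappa/\rho)}\right\rceil$$
synchronizations, FedLADDER achieves $\mathbb Ef(x^F)-f^*\le\epsilon$ in
$$R\le\Xi R_\star\log(2\Delta/\epsilon)$$
sampled rounds. The server stores $O(\log\log16\kappa)$ vectors, and the clients store nothing.

For convex clients, $S=1$ and $\kappa\ge N$, the total number of gradient evaluations is $\Xi\sqrt{N\kappa}\log(2\Delta/\epsilon)$. Up to $\Xi$, this matches the finite-sum lower bounds, which allow unlimited memory and free choice of clients (Woodworth and Srebro, 2016; Lan and Zhou, 2018). Applying those bounds with $N=\lfloor\rho\rfloor$ shows that the dependence on $\rho$ is also almost optimal.

### 4.2 FedLADDER without synchronization

Let $\sigma^2\ge\frac1N\sum_i\|\nabla f_i(x^*)\|^2$. The synchronization-free variant iterates $x^{j+1}=\mathrm{Solve}_\mu(x^j,r^j)$. Here $r^j$ is a minibatch gradient at $x^j$, with batch sizes given in Appendix B.

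**Theorem 4.2.** This variant achieves $\mathbb Ef(\hat x)-f^*\le\epsilon$ with $F=0$, the same memory, and
$$R\le\Xi R_\star\log(2\Delta/\epsilon)+O\Big(\frac{\sigma^2}{S\mu\epsilon}\Big).$$

Neither the bound nor its proof involves $N$, so it holds for any distribution of clients. For convex clients it replaces the term $\kappa\log(1/\epsilon)$ in the sample complexity of SGD by $\Xi\sqrt{\rho\kappa}\log(1/\epsilon)$.

## 5 FedLADDER in Convex Setting

Let $\|x^0-x^*\|\le R_0$. We add $\frac\mu2\|x-x^0\|^2$ to every client, with $\mu=\epsilon/(3R_0^2)$.

**Theorem 5.1.** Under Assumptions 1 and 2, put $\kappa=1+3LR_0^2/\epsilon$. A point with $\mathbb Ef(\hat x)-f^*\le\epsilon$ can be found with either

1. $R\le\Xi R_\star$ and $F=O\big(\log(16\kappa)/\log(16\kappa/\rho)\big)$, or
2. $R\le\Xi R_\star+O\big(\sigma^2R_0^2/(S\epsilon^2)\big)$ and $F=0$.

In the first case $F=O(1+\log\rho)$ for every $\epsilon$, and $F=O(1)$ once $\kappa\ge\rho^{1.01}$. Thus, for convex clients at high accuracy, a constant number of full gradients suffices for the rate $\sqrt{N/\epsilon}$, up to $\Xi$.

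## 6 Nonconvex Clients Need Synchronization

If only $f$ is convex, $\rho$ and $\rho_-$ need not be bounded in terms of $N$. This is a real obstacle.

A *$B$-bit protocol* has a fixed schedule of rounds, public randomness, and $B$ bits of persistent state in total. Each participating client sees the state and its own index. It makes up to $K$ adaptive queries to $(f_i,\nabla f_i)$ and reports everything to the server, which computes the next state. The output is determined by the final state and the public randomness.

**Theorem 6.1.** There is a constant $c>0$ with the following property. Let $N$ be even, $S\le N/4$, and let $J\le N^{1/4}$ be a positive integer. There is a distribution over problems (1) in dimension $O(J^{13})$ that satisfy Assumption 1, with $f$ strongly convex, $\kappa=O(NJ^2)$ and $f(0)-f^*\le\frac12$. On this distribution, every $B$-bit protocol with
$$F+1\le\frac{cJ}{\log(NK)}\qquad\text{and}\qquad B(RS+N)\le\frac{cN^2}{J^4}$$
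has $\mathbb E[f(\hat x)-f^*]\ge1/(48J)$.

For example, take $J\approx N^{0.01}$, $B=\tilde O(d)$ and polynomially many local steps. Then $N^{0.01-o(1)}$ synchronizations or $N^{1.83-o(1)}$ sampled contacts are necessary. For convex clients with the same parameters and $S=1$, Theorem 4.1 uses $O(1)$ synchronizations and $N^{1.01+o(1)}$ contacts. The two models differ in one respect: Theorem 4.1 assumes exact arithmetic, and we do not analyze rounding.

## 7 Conclusion

For convex clients, acceleration requires neither per-client state nor repeated synchronization, and sensitivity takes the place of population size in its cost. The factor $\Xi$ and the constants in our analysis are large, so we make no claim of practical speed. Whether $\Xi$ can be removed remains open.

## References

- Allen-Zhu (2017). Katyusha: The first direct acceleration of stochastic gradient methods. STOC.
- Allen-Zhu (2018). Katyusha X. ICML.
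- Arjevani, Daniely, Jegelka, Lin (2020). On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273.
- Chen, Ding, Fang (2026). Accelerating single-pass SGD for generalized linear prediction. Preprint.
- Defazio (2016). A simple practical accelerated method for finite sums. NeurIPS.
- Dinur (2023). Time-space lower bounds for bounded-error computation in the random-query model. ECCC TR23-084.
- Dragomir, Even, Hendrikx (2021). Fast stochastic Bregman gradient methods. ICML.
- Grudzień, Malinovsky, Richtárik (2023). Can 5th generation local training methods support client sampling? Yes! arXiv:2212.14370.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. JASA.
- Jain, Kakade, Kidambi, Netrapalli, Sidford (2018). Accelerating stochastic gradient descent for least squares regression. COLT.
- Johnson, Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS.
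- Kairouz et al. (2021). Advances and open problems in federated learning. Found. Trends Mach. Learn.
- Karimireddy et al. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. ICML.
- Lan, Zhou (2018). An optimal randomized incremental gradient method. Math. Program.
- Li, Bao, Zhang, Richtárik (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML.
- Lin, Mairal, Harchaoui (2015). A universal catalyst for first-order optimization. NeurIPS.
- Nesterov (2004). *Introductory Lectures on Convex Optimization*.
- Nguyen, Liu, Scheinberg, Takáč (2017). SARAH. ICML.
- Peng, Tang, Jia (2026). Dense weak hiding. arXiv:2609.00045.
- Raz, Zhan (2020). The random-query model and the memory-bounded coupon collector. ITCS.
- Spielman, Teng (2014). Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIMAX.
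- Tyurin, Richtárik (2022). A computation and communication efficient method for distributed nonconvex problems in the partial participation setting. arXiv:2205.15580.
- Vaswani, Bach, Schmidt (2019). Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS.
- Woodworth, Srebro (2016). Tight complexity bounds for optimizing composite objectives. NeurIPS.
- Woodworth, Srebro (2021). An even more optimal stochastic optimization algorithm. NeurIPS.
- Zhao, Li, Richtárik (2021). FedPAGE. arXiv:2108.04755.
- Zhou, Xu, Gu (2018). Stochastic nested variance reduction for nonconvex optimization. NeurIPS.

# Appendices

## A Technical Lemmas

For a $\lambda$-tilt $\Phi$ with minimizer $p$, write $\Psi=\Phi-\Phi(p)$. For $\beta\in[\frac12,1]$, define the *gap*
$$\mathcal G_\beta(y)=\sup_x\{\langle\nabla\Phi(y),y-x\rangle-\beta\Psi(x)\}.$$
It is nonincreasing in $\beta$. A superscript indicates the tilt when needed.

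**Lemma A.1.** For all $x,y$,
$$\max\{\Psi(y),\lambda\|y-p\|^2\}\le\mathcal G_\beta(y)\le2\|\nabla\Phi(y)\|^2/\lambda,\tag{2}$$
$$D_\Phi(x,y)\le2\Psi(x)+\mathcal G_1(y).\tag{3}$$

*Proof.* Taking $x=p$ gives the lower bound in (2). For the upper bound, put $r=\nabla\Phi(y)$. Strong convexity gives $\langle r,y-p\rangle\le\|r\|^2/\lambda$ and $\langle r,p-x\rangle-\beta\Psi(x)\le\|r\|^2/(2\beta\lambda)$. For (3), write $D_\Phi(x,y)=\Psi(x)-\Psi(y)+\langle r,y-x\rangle$. ∎

Call a vector $e$ *$(\delta,\omega)$-small* if
$$|\langle e,x-p\rangle|\le\delta\Psi(x)+\omega\qquad\text{for all }x.$$
Call $\mathrm{Solve}_\lambda$ a *$\beta$-solver* if, on every pair $(y,r)$, its output $w$ satisfies $\mathbb E\mathcal G_\beta(w)\le\mathcal G_1(y)/16$ for the represented tilt.

**Lemma A.2.** Let $\mathrm{Solve}_\lambda$ be a $\beta$-solver with $\beta\le3/4$. Let $e$ be $(\delta,\omega)$-small with $\delta\le1/16$, and put $\beta'=\beta+2\delta$. Then $w=\mathrm{Solve}_\lambda(y,\nabla\Phi(y)+e)$ satisfies
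$$\mathbb E\mathcal G_{\beta'}(w)\le\tfrac14\mathcal G_{\beta'}(y)+9\omega.$$

*Proof.* The solver acts on $\tilde\Phi=\Phi+\langle e,\cdot-p\rangle$, whose minimum lies in $[\Phi(p)-\omega,\Phi(p)]$. Hence
$$(1-\delta)\Psi-\omega\le\tilde\Psi\le(1+\delta)\Psi+2\omega.$$
Also $|\langle e,u-x\rangle|\le\delta\Psi(u)+\delta\Psi(x)+2\omega$ for all $u,x$. Since $\beta'+\delta\le1-\delta$,
$$\langle\nabla\tilde\Phi(y),y-x\rangle\le\mathcal G_{\beta'}(y)+\delta\Psi(y)+\tilde\Psi(x)+3\omega.$$
By (2), $\tilde{\mathcal G}_1(y)\le2\mathcal G_{\beta'}(y)+3\omega$. In the other direction,
$$\langle\nabla\Phi(w),w-x\rangle\le\tilde{\mathcal G}_\beta(w)+\beta'\Psi(x)+\delta\Psi(w)+4\omega.$$
By (2) again, $\mathcal G_{\beta'}(w)\le2\tilde{\mathcal G}_\beta(w)+8\omega$. Combine the two bounds with the solver guarantee. ∎

The next lemma is the standard potential argument for the method of Nesterov (2004), with an error term.

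**Lemma A.3.** Let $M$ be $\nu$-smooth and $\nu\tau^2$-strongly convex, with minimum $M(p)=0$. Put $\mathcal V(x,z)=M(x)+\frac{\nu\tau^2}2\|z-p\|^2$. If
$$v=\frac{x+\tau z}{1+\tau},\qquad x^+=v-\frac{\nabla M(v)}\nu+\xi,\qquad z^+=x+\frac{x^+-x}\tau,$$
then $\sqrt{\mathcal V(x^+,z^+)}\le\sqrt{(1-\tau)\mathcal V(x,z)}+\sqrt\nu\|\xi\|$.

*Proof.* First let $\xi=0$ and $g=\nabla M(v)$. Then $z^+=\bar z-g/(\nu\tau)$, where $\bar z=(1-\tau)z+\tau v$. Since $M(x^+)\le M(v)-\|g\|^2/(2\nu)$,
$$\mathcal V(x^+,z^+)\le M(v)-\tau\langle g,\bar z-p\rangle+\tfrac{\nu\tau^2}2\|\bar z-p\|^2.$$
Bound $(1-\tau)M(v)$ by convexity at $x$, and $\tau M(v)$ by strong convexity at $p$. The terms linear in $g$ cancel. Convexity of $\|\cdot-p\|^2$ then leaves $(1-\tau)\mathcal V(x,z)$.

In general, $\|\nabla M\|^2\le2\nu M$ shows that $\sqrt M$ is $\sqrt{\nu/2}$-Lipschitz. So $\xi$ changes the square root of each summand of $\mathcal V$ by at most $\sqrt{\nu/2}\|\xi\|$. ∎

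## B Missing Proofs in Section 4

### B.1 Concentration of gradient differences

**Lemma B.1.** Fix a $\lambda$-tilt, points $y,y'$ and $\delta\in(0,1]$. Let $b\ge b(\lambda,\delta)$ and
$$e=\mathrm{Diff}(y,y',b)-\nabla f(y')+\nabla f(y).$$
Then $e$ is $(\delta,\omega)$-small for a random $\omega$ with
$$\mathbb E\omega\le\delta\big(\mathcal G_1(y)+\mathcal G_1(y')\big).$$

*Proof.* Let $\omega_\pm=\sup_x\{\pm\langle e,x-p\rangle-\delta\Psi(x)\}\ge0$ and $\omega=\omega_++\omega_-$. This is a convex function of $e$. Sampling without replacement does not increase the expectation of a convex function of the sample sum (Hoeffding, 1963, Theorem 4, whose proof also applies to vectors). We may therefore assume that Diff uses independent clients $i_1,\dots,i_b$, with $b$ rounded up to a multiple of $S$.

Replace $f_i$ by $g_i=f_i+\min\{\rho_-,L/\lambda\}\Phi$. This leaves the centered error $e$ unchanged. We have $D_f\le D_\Phi$ and $|D_{f_i}|\le(L/\lambda)D_\Phi$. With $\theta=1+\rho_-$, each $g_i$ is therefore convex and $2\theta L$-smooth, and
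$$D_{g_i}\le2\rho_\lambda D_\Phi,\qquad\mathbb E_iD_{g_i}\le\theta D_\Phi.\tag{4}$$

*Step 1: a martingale.* Let $x$ be any bounded random point that depends on the sample. Define
$$x_q=\mathbb E[x\mid i_1,\dots,i_q],\qquad m_q=\frac{x_q+y+y'}3,\qquad u_q=m_q-m_{q-1}.$$
Orthogonality of martingale differences gives
$$\mathbb E\langle e,x-p\rangle=\frac3b\sum_{q=1}^b\mathbb E\langle\nabla g_{i_q}(y')-\nabla g_{i_q}(y),u_q\rangle.$$
Its absolute value is at most $3(A+A')$, where
$$A=\frac1b\sum_q\mathbb E\big|\langle\nabla g_{i_q}(m_{q-1})-\nabla g_{i_q}(y),u_q\rangle\big|.$$
Put $W=\mathbb ED_\Phi(x,y)+D_\Phi(y',y)$. The quantities $A'$ and $W'$ are defined by exchanging $y$ and $y'$.

*Step 2: a pointwise inequality.* Let $c_q(s)=y+s(m_q-y)$. Set
$$k=\lceil72\theta/\delta\rceil,\qquad n=\lceil2k\log(k\kappa)\rceil,\qquad s_j=(1+1/k)^{-j}\quad(0\le j\le n),$$
so that $s_n\le1/(k\kappa)$. Fix $q$, and write $g=g_{i_q}$ and $\phi(s)=D_g(c_{q-1}(s),y)$. The function $\phi$ is convex, with $\phi(0)=\phi'(0)=0$.

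For any $c,c',h$, expanding $D_g(c+h,c')\ge0$ gives
$$\langle\nabla g(c')-\nabla g(c),h\rangle\le D_g(c+h,c)+D_g(c,c').$$
Apply this with $c=c_{q-1}(s)$, $c'=c_{q-1}(s')$ and $h=su_q$, where $s,s'$ are adjacent grid points in either order. Then $c+h=c_q(s)$, and
$$D_g(c,c')\le(s-s')(\phi'(s)-\phi'(s'))\le\frac sk|\phi'(s)-\phi'(s')|.$$
Divide by $s$ and sum along the grid, once in each direction. Use smoothness on $[0,s_n]$. This gives
$$\big|\langle\nabla g(m_{q-1})-\nabla g(y),u_q\rangle\big|\le\frac{\phi'(1)}k+\sum_{j=0}^n\frac{D_g(c_q(s_j),c_{q-1}(s_j))}{s_j}+2\theta Ls_n\|m_{q-1}-y\|\|u_q\|.\tag{5}$$

*Step 3: expectations of the three terms.* Since $c_{q-1}(3/2)=(x_{q-1}+y')/2$,
$$\phi'(1)\le2\phi(3/2)\le D_g(x_{q-1},y)+D_g(y',y).$$
The index $i_q$ is independent of $x_{q-1}$. So (4) and Jensen's inequality give $\mathbb E\phi'(1)\le\theta W$.

For fixed $s\le1$, the sequence $c_q(s)$ is a martingale, so its expected Bregman increments telescope:
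$$\sum_q\mathbb ED_\Phi(c_q(s),c_{q-1}(s))=\mathbb ED_\Phi(c_b(s),y)-D_\Phi(c_0(s),y)\le\frac{sW}3.$$
The last step holds because $c_b(s)$ is a convex combination of $x,y',y$ with weights $s/3$, $s/3$ and $1-2s/3$.

Finally, $\mathbb E\|m_{q-1}-y\|^2$ and $\mathbb E\|u_q\|^2$ are both at most $\mathbb E\|m_b-y\|^2\le2W/(3\lambda)$.

Substituting in (5) and using (4),
$$A\le W\Big(\frac\theta k+\frac{2\rho_\lambda(n+1)}{3b}+\frac{4\theta}{3k}\Big)\le\frac{3\theta W}k,$$
because $b\ge\rho_\lambda k(n+1)/\theta$ when $C_0$ is large. The same holds for $A'$ and $W'$.

*Step 4: conclusion.* By (2) and (3), $W+W'\le4(\mathbb E\Psi(x)+\mathcal G_1(y)+\mathcal G_1(y'))$. Hence
$$|\mathbb E\langle e,x-p\rangle|\le\frac\delta2\big(\mathbb E\Psi(x)+\mathcal G_1(y)+\mathcal G_1(y')\big).$$
Take $x$ to be the maximizer defining $\omega_\pm$. It is bounded because $e$ is bounded and $\Psi$ is strongly convex. We obtain $\mathbb E\omega_\pm\le\frac\delta2(\mathcal G_1(y)+\mathcal G_1(y'))$. ∎

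### B.2 Correctness and cost of the recursion

**Lemma B.2.** If $\mathrm{Solve}_\lambda$ is a $\beta$-solver, $\beta\le3/4$ and $\delta\le1/36$, then $w=\mathrm{Refine}_\lambda(y,r,\delta)$ satisfies
$$\mathbb E\mathcal G_{\beta+2\delta}(w)\le19\delta\,\mathcal G_1(y).$$

*Proof.* Put $G=\mathcal G_1(y)$, and let $\alpha_j$ be the expectation of $\mathcal G_{\beta+2\delta}(w)$ after $j$ repetitions. Then $\alpha_0\le G/16$. Each call of Diff uses fresh samples. Applying Lemmas B.1 and A.2 conditionally on the past gives
$$\alpha_{j+1}\le\tfrac14\alpha_j+9\delta(G+\alpha_j)\le\tfrac12\alpha_j+9\delta G.$$
Thus $\alpha_j\le2^{-j}G+18\delta G$. ∎

**Lemma B.3.** $\mathrm{Solve}_\mu$ is a $\beta$-solver for some $\beta\le3/4$.

*Proof.* We show that the deepest level is a $\frac12$-solver and that each level above it increases $\beta$ by at most $4/a$. The parameter $\lambda$ at least doubles at each level, and $a\ge C_0\log16\kappa$. For large $C_0$, the increases therefore sum to at most $1/4$.

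*Base case.* Let $\lambda\ge16L$ and $w=y-r/\lambda$. Then
$$\nabla\Phi(w)=\nabla f(w)-\nabla f(y)-\mu(w-y),$$
which has norm at most $L\|w-y\|\le\|r\|/16$. Also $\|r\|^2\le4\lambda\Psi(y)$. By (2), $\mathcal G_{1/2}(w)\le\mathcal G_1(y)/32$.

*Inductive step.* Suppose that $\mathrm{Solve}_{\lambda+\nu}$ is a $\beta$-solver. Put $G=\mathcal G_1(y)$. Note that $\lambda\le\nu\le a\lambda$ and $\tau\ge(2a)^{-1/2}$.

The Moreau envelope $M(v)=\min_x\{\Psi(x)+\frac\nu2\|x-v\|^2\}$ satisfies the hypotheses of Lemma A.3, with $\nu\tau^2\in[\lambda/2,\lambda]$. Iteration $t$ applies Refine to $\Phi_t=\Phi+\frac\nu2\|\cdot-v_t\|^2$. This tilt has minimizer $v_t-\nabla M(v_t)/\nu$, and
$$\Psi_t=\Psi+\tfrac\nu2\|\cdot-v_t\|^2-M(v_t).$$
Write $\mathcal V_t=\mathcal V(x_t,z_t)$ and $h_t=\nu\|v_t-p\|^2$. By (2), $\mathcal V_0\le2G$. Both $\|x_t-p\|^2$ and $\|z_t-p\|^2$ are at most $4\mathcal V_t/\lambda$, so $h_t\le4a\mathcal V_t$.

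(i) *The reference point is adequate for each subproblem.* Maximizing the quadratic part of the gap separately gives
$$\mathcal G_1^{\Phi_t}(y)\le G+\tfrac32\nu\|y-v_t\|^2+M(v_t)\le4aG+4h_t\le16a(G+\mathcal V_t).$$
Here we used (2) and $M(v_t)\le h_t/2$. Let $\beta'=\beta+2a^{-6}$ and $\gamma_t=\mathcal G^{\Phi_t}_{\beta'}(x_{t+1})$. Lemma B.2 yields
$$\mathbb E\gamma_t\le304a^{-5}(G+\mathbb E\mathcal V_t).$$

(ii) *The accelerated loop converges.* By (2) for $\Phi_t$, the error in Lemma A.3 satisfies $\nu\|\xi_t\|^2\le\gamma_t$. With $V_t=(\mathbb E\mathcal V_t)^{1/2}$, Minkowski's inequality gives
$$V_{t+1}\le(1-\tfrac\tau2)V_t+18a^{-5/2}(\sqrt G+V_t)\le(1-\tfrac\tau4)V_t+18a^{-5/2}\sqrt G.$$
By the choice of $T$, we have $V_T=O(a^{-2}\sqrt G)$. Hence
$$\mathbb E\gamma_T=O(a^{-5}G),\qquad\mathbb Eh_T=O(a^{-3}G).\tag{6}$$

(iii) *The output has a small gap for $\Phi$.* Put $w=x_{T+1}$ and $v=v_T$. For any $x'$, we have $\langle w-v,x'-w\rangle\le\frac14\|x'-v\|^2$. Therefore
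$$\begin{aligned}\langle\nabla\Phi(w),w-x'\rangle&=\langle\nabla\Phi_T(w),w-x'\rangle+\nu\langle w-v,x'-w\rangle\\&\le\gamma_T+\beta'\Psi(x')+\tfrac34\nu\|x'-v\|^2\\&\le\gamma_T+2h_T+\beta'\Psi(x')+\tfrac32\nu\|x'-p\|^2.\end{aligned}$$
Given $x$, take $x'=p+s(x-p)$ with $s=a^{-2}$. Then $\Psi(x')\le s\Psi(x)$ and $\nu\|x'-p\|^2\le2as^2\Psi(x)$. Moreover, $w-x'=s(w-x)+(1-s)(w-p)$ and $\langle\nabla\Phi(w),w-p\rangle\ge0$. Dividing by $s$ gives
$$\langle\nabla\Phi(w),w-x\rangle\le a^2(\gamma_T+2h_T)+(\beta'+3/a)\Psi(x).$$
By (6), $\mathbb E\mathcal G_{\beta+4/a}(w)=O(G/a)$. This is at most $G/16$ for large $C_0$. ∎

**Lemma B.4.** One call of $\mathrm{Solve}_\mu$ uses at most $\Xi R_\star$ rounds and stores $O(\log\log16\kappa)$ vectors.

*Proof.* Put $u=\log(L/(\rho\lambda))$. Every recursive step except possibly the last decreases $u$ by at least $\log a\ge1+|u|/27$. Initially $u\le\log\kappa$, and the recursion ends once $u\le-\log16\rho$. The depth is therefore $O(\log\log16\kappa)$. Each level stores $O(1)$ vectors.

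Let $\lambda'=\lambda+\nu$. Since $\log a=O(\log16\kappa)$, a call of $\mathrm{Solve}_\lambda$ makes $O(\sqrt{\lambda'/\lambda}\log^2 16\kappa)$ calls of $\mathrm{Solve}_{\lambda'}$ and of Diff. These factors telescope. Thus $\mathrm{Refine}_{\lambda'}$ calls Diff at most $\Xi\sqrt{\lambda'/\mu}$ times in total, where $\lambda'\le32L$.

Each such call takes at most $1+b/S$ rounds, with $b=O((1+\rho_-)\rho_{\lambda'}a^{13})$. Since $\Gamma_{\lambda'}\ge\Gamma_\lambda/(2a)$,
$$\sqrt{\lambda'/\mu}\;\rho_{\lambda'}a^{13}=\sqrt{\frac{\rho\kappa}{\Gamma_{\lambda'}}}\,a^{13}\le\sqrt{\frac{2\rho\kappa\,a^{27}}{\Gamma_\lambda}}=\sqrt{2\rho\kappa}\,(C_0\log16\kappa)^{27/2}.$$
Summing over the levels proves the claim. ∎

### B.3 Proof of Theorem 4.1

Use the tilt $\Phi=f$. By (2) and smoothness, $\mathcal G_1(x^0)\le4\kappa\Delta$. Lemmas B.2 and B.3, with $\delta=\frac1{40}(\rho/\kappa)^{1/4}$, give
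$$\mathbb E\mathcal G_1(x^{j+1})\le(16\kappa/\rho)^{-1/4}\,\mathbb E\mathcal G_1(x^j).$$
By (2), the stated $F$ gives error at most $\epsilon$.

Each iteration makes $O(\log16\kappa)$ calls of $\mathrm{Solve}_\mu$ and of Diff. The latter have batch size $O((1+\rho_-)\sqrt{\rho\kappa}\log16\kappa)$. Lemma B.4 gives the bounds on rounds and memory. ∎

### B.4 Proof of Theorem 4.2

We prove a slightly more general bound for use in Appendix C. Let $x^\circ$ be any point where the client gradients have variance at most $\sigma^2$. Set $\delta=1/40$, $n=\lceil\log_2(8\kappa\Delta/\epsilon)\rceil$, and use the batch sizes
$$b_j=b(\mu,\delta)+\Big\lceil1440\,(3/4)^{n-1-j}\frac{\sigma^2}{\mu\epsilon}\Big\rceil,\qquad0\le j<n.$$

Write $r^j-\nabla f(x^j)=e+\zeta$. Here $e$ is the error of $\mathrm{Diff}(x^\circ,x^j,b_j)$ on the same sample, and $\zeta$ is the minibatch error at $x^\circ$. This decomposition is used only in the analysis.

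By strong convexity, $\zeta$ is $(\delta,\|\zeta\|^2/(2\delta\mu))$-small, and $\mathbb E\|\zeta\|^2\le\sigma^2/b_j$. Apply Lemma B.1 to $e$, and Lemma A.2 to $e+\zeta$ with parameter $2\delta$. For $\alpha_j=\mathbb E\mathcal G_{\beta+4\delta}(x^j)$, this gives
$$\alpha_{j+1}\le\tfrac12\alpha_j+\tfrac14\mathcal G_1(x^\circ)+\frac{180\sigma^2}{\mu b_j}.$$
Since $\alpha_0\le4\kappa\Delta$,
$$\mathbb Ef(x^n)-f^*\le\alpha_n\le\epsilon+\tfrac12\mathcal G_1(x^\circ).\tag{7}$$
Take $x^\circ=x^*$, where the gap is zero. The second terms of the $b_j$ sum to $O(n+\sigma^2/(\mu\epsilon))$. Lemma B.4 completes the proof. ∎

## C Missing Proof in Section 5

*Proof of Theorem 5.1.* The regularized clients satisfy Assumption 2 with the same parameters. Their average has condition number $\kappa$ and initial error at most $LR_0^2/2\le\kappa\epsilon$. The error for $f$ exceeds the regularized error by at most $\mu R_0^2/2=\epsilon/6$.

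Theorem 4.1 with target $\epsilon/2$ proves the first claim.

For the second, apply (7) with target $\epsilon/2$ and with $x^\circ$ equal to the unregularized minimizer. The regularized gradient there has norm at most $\mu R_0$, so (2) gives $\frac12\mathcal G_1(x^\circ)\le\epsilon/3$. The total error is at most $\epsilon/2+\epsilon/3+\epsilon/6=\epsilon$. ∎

## D Missing Proofs in Section 6

**Lemma D.1.** Let $\zeta\in\{\pm1\}^N$ be uniform subject to having sum zero. Obtain $\zeta'$ by flipping a uniformly random negative entry. Consider $R$ sampled rounds, with $S\le N/4$, of a $B$-bit protocol that has a fixed initial state and in which each client holds one entry. The laws of the final state satisfy
$$\mathbb E\,\mathrm{TV}(P_\zeta,P_{\zeta'})=O\big(\sqrt{B(RS+N)}/N\big).$$

*Proof.* Group the rounds into $k=O(1+RS/N)$ blocks of at most $N/4$ contacts. We may assume $k\le N$, since otherwise the bound is trivial.

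For block $j$, draw a set $A_j$ containing each client independently with probability $1/2$. Simulate the block by mapping its sampling pattern into $A_j$ through a uniformly random injection. This is exact unless $|A_j|<N/4$, in which case we leave the state unchanged. The total simulation error is at most $ke^{-N/8}$, which is negligible.

Fix the input. Let $\varepsilon_{ij}=2\Pr(i\notin A_j\mid\text{states through block }j)-1$. For each $i$, these are martingale differences. Put $\eta_i=\mathbb E\sum_j\varepsilon_{ij}^2$. The membership bits are independent and each state has $B$ bits, so Pinsker's inequality gives $\sum_i\eta_i\le2kB$.

Deleting $i$ from every $A_j$ multiplies the law of the state sequence by $\prod_j(1+\varepsilon_{ij})$. Using $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, we have
$$\Big(1-\prod_j(1+\varepsilon_{ij})\Big)_+\le\Big|\sum_j\varepsilon_{ij}\Big|+4\sum_j\varepsilon_{ij}^2.$$
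(If some $|\varepsilon_{ij}|>\frac12$, the right side exceeds one.) Hence deletion changes the law by $O(\sqrt{\eta_i})$ in total variation.

The laws for $\zeta$ and $\zeta'$ coincide once the flipped client is deleted. Given either input, that client is uniform on at least $N/2$ indices. Averaging gives $O(\sqrt{kB/N})$. ∎

*Proof of Theorem 6.1.*

*The instance.* Set $\mu=1/(96J^2)$ and $\gamma=\mu/(4J)$. Assign unit vectors $u_w$ to the nodes of a binary tree of depth $J$, with pairwise inner products at most $\gamma^2/16$ in absolute value. Random vectors achieve this in dimension $O(J/\gamma^4)=O(J^{13})$.

Put $m(x)=\sqrt{1+\|x\|^2}$. Index each edge by its lower endpoint $w$, with parent $w^-$, and define
$$\ell_w(x)=\langle u_{w^-}-u_w,x\rangle-\gamma m(x),\qquad\psi_w=(\ell_w)_+^2.$$
Choose a uniformly random root-to-leaf path. For each edge, draw an independent column $(\zeta_{i,w})_i$ of balanced signs. On each path edge, flip one random negative entry. With $u_\circ$ the root vector, let
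$$f_i(x)=\tfrac12(1-\langle u_\circ,x\rangle)^2+\mu\|x\|^2+\frac N2\sum_w\zeta_{i,w}\psi_w(x).$$
In the average $f$, the last term becomes $\sum_{w\in\text{path}}\psi_w$.

*Regularity.* Say that $x$ *touches* $w$ if $|\langle u_w,x\rangle|\ge\gamma m(x)/2$. If $s$ nodes are touched, their Gram matrix gives $s\gamma^2/4\le1+s\gamma^2/16$, so $s\le6/\gamma^2$. An edge term vanishes near $x$ unless $x$ touches one of its endpoints. A query therefore reads at most $18/\gamma^2$ entries of a client's row.

The endpoints of these edges have Gram norm $O(1)$, and the tree has degree three. Summed over these edges,
$$\Big\|\sum\nabla\ell_w\nabla\ell_w^\top\Big\|=O(1),\qquad\gamma\sum(\ell_w)_+=O(m(x)).$$
Where $\ell_w>0$, we have $\nabla^2\psi_w=2\nabla\ell_w\nabla\ell_w^\top-2\gamma\ell_w\nabla^2m$, and $0\preceq\nabla^2m\preceq I/m$. Thus every $f_i$ is $O(N)$-smooth. Also $\nabla^2\psi_w\succeq-4\gamma I$, so $f$ is $\mu$-strongly convex and $\kappa=O(NJ^2)$. Clearly $f\ge0$ and $f(0)=\frac12$.

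*A good output touches the path's leaf.* Some $x$ with $\|x\|^2\le4J$ has inner product one with every path vector. Hence $f^*\le4\mu J=1/(24J)$.

Suppose that $x$ does not touch the path's leaf and that $f(x)\le1$. Then $\mu\|x\|^2\le1$, so $(J+1)\gamma m(x)\le\frac12$. Telescoping along the path gives
$$\tfrac12\le|1-\langle u_\circ,x\rangle|+\sum_{w\in\text{path}}\sqrt{\psi_w(x)}\le\sqrt{(J+2)f(x)}.$$
Every $x$ that misses the leaf therefore has $f(x)-f^*\ge1/(24J)$.

*The leaf is unlikely to be touched.* Split the run into $F+1$ phases. Each consists of sampled rounds followed by a synchronization. In the last phase, the output counts as a query and takes the place of the synchronization. Let $H=\lceil C\log_2(NK)\rceil$ for a large constant $C$. For small $c$, we have $(F+1)H\le J$.

Call phase $j$ *fast* if it touches a path node of depth at least $jH$. We bound the probability that $j$ is the first fast phase.

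Let the *truncated table* omit the flips on edges deeper than $(j-1)H$. If no earlier phase is fast, none of these columns has been read. We may therefore run the earlier phases on the truncated table. Conditionally on the path and on such a history, these columns retain their independent prior laws.

Add a bit to the state that records whether phase $j$ has become fast, and apply Lemma D.1 to these columns one at a time. At a cost of $O(\sqrt c/J)$ in probability, the sampled rounds of phase $j$ may also use the truncated table. Everything before the synchronization is then independent of the path beyond depth $(j-1)H$.

The synchronization uses the true table. Except with probability $J^2/N$, no client has two flipped entries. Each client then follows either its run on the truncated table, or the run obtained by flipping one of the $O(K/\gamma^2)$ entries which that run reads.

All nodes touched in phase $j$ thus lie in a list of size $(NK)^{O(1)}$ that is independent of the rest of the path. The list contains a path node of depth at least $jH$ with probability at most $(NK)^{O(1)}2^{-H}\le1/N$.

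Summing over at most $J$ phases, some phase is fast with probability $O(\sqrt c+J^3/N)$. This is at most $\frac12$, since $J\le N^{1/4}$ and a small $c$ forces $N$ to be large. If no phase is fast, the output misses the leaf. The expected error is therefore at least $1/(48J)$. ∎
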